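\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm E}
\renewcommand{\P}{\mathrm P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title[Time dependent fluctuations of eigenvalue counts]{Time dependent fluctuations of eigenvalue counts of circulant type matrices with L\'evy entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study reverse circulant and symmetric circulant matrices whose entries are i.i.d.\ centred L\'evy processes with finite variance. After an explicit random centring, their linear eigenvalue statistics converge as processes. The convergence is uniform over compact time intervals in $(0,\infty)$ and over test functions with bounded polynomially weighted variation. It therefore covers eigenvalue counts, even for lattice valued entries. A finite fourth moment allows a deterministic centring. On time windows of length between $1/n$ and $1$ in order of magnitude, both ends excluded, the centred count below a fixed level (nonzero for the reverse circulant) converges to fractional Brownian motion of index $1/4$. This fails at length $1/n$ for Poisson entries. The proofs use martingale estimates, a local limit theorem and a Hoeffding decomposition over time blocks.
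\end{abstract}

\maketitle

\section{Introduction and main results}

Let $M_n(t)$ be a real symmetric $n\times n$ random matrix depending on time, with eigenvalues $\lambda_1(t),\dots,\lambda_n(t)$. Its linear eigenvalue statistic with test function $\phi$ is
\[
\mu_{n,t}(\phi)=\frac1n\sum_{k=1}^n\phi(\lambda_k(t)).
\]
The choice $\phi=I_x:=\one_{(-\infty,x]}$ gives the proportion of eigenvalues up to the level $x$.

For circulant type matrices at a fixed time, central limit theorems with polynomial test functions are proved in \cite{AS,MS1,MS2,KMS1}. The squared eigenvalues of a reverse circulant matrix are periodogram ordinates. For these, Fa\"y and Soulier \cite{FS} treated non-polynomial functions and the empirical distribution, again at a fixed time. Their Edgeworth approach to non-smooth functions needs higher moments and a smoothness condition that excludes lattice laws; see also \cite{Fay}.

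Bose, Maurya and Saha \cite{BMS} proved process convergence for reverse circulant and symmetric circulant matrices with Brownian entries and polynomial test functions. Kiran Kumar, Maurya and Saha \cite{KMS2} recently extended this to a large family of patterns, with Brownian or Ornstein--Uhlenbeck entries and monomial test functions. Both papers expand traces. Here we keep the two matrices of \cite{BMS}, and we allow entries with jumps, discontinuous test functions and shrinking time windows.

Let $X_0,X_1,\dots$ be independent copies of a real L\'evy process $X$.

\smallskip
\noindent\textbf{Reverse circulant matrix:}
$RC_n(t)=n^{-1/2}\big(X_{(i+j)\bmod n}(t)\big)_{i,j=0}^{n-1}$.

\smallskip
\noindent\textbf{Symmetric circulant matrix:}
$SC_n(t)=n^{-1/2}\big(X_{\min\{|i-j|,\,n-|i-j|\}}(t)\big)_{i,j=0}^{n-1}$.

\smallskip
\noindent\textbf{Assumption I.} $\E X(1)=0$ and $\E X(1)^2=1$.

\smallskip
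Thus the Gaussian coefficient $\sigma^2$ and the L\'evy measure $\nu$ of $X$ satisfy $\sigma^2+\int y^2d\nu=1$. From now on $M_n$ is either $RC_n$ or $SC_n$, and we put $\vartheta=1$ in the first case and $\vartheta=2$ in the second.

Let $W$ be a planar Brownian motion with $\E|W_t|^2=t$, and let $\gamma_t$ be the law of $W_t$. We use the same letter for a measure and its density. For $z=(z_1,z_2)\in\R^2$ define
\[
\phi^\circ(z)=\tfrac12\{\phi(|z|)+\phi(-|z|)\}\ \text{ for }RC_n,\qquad
\phi^\circ(z)=\phi(\sqrt2z_1)\ \text{ for }SC_n.
\]
The limiting spectral distribution is given by $\mu_t(\phi)=\gamma_t(\phi^\circ)$. Its density $\varrho_t(x)$ is $|x|t^{-1}e^{-x^2/t}$ for $RC_n$ and the $N(0,t)$ density for $SC_n$.

The centring is obtained by rotating each jump through an independent angle. Let $(y_i)$ list the numbers $\sqrt{\vartheta/n}\,\Delta X_j(r)$ with $r\le t$. Here $0\le j<n$ for $RC_n$ and $0<j<n/2$ for $SC_n$. Put $u(\theta)=(\cos2\pi\theta,\sin2\pi\theta)$. Given the entries, let $\Gamma_{n,t}$ be the law of
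\[
\sigma W_t+\sum_iy_iu(\theta_i),
\]
where $W$ and the uniform variables $\theta_i\in[0,1]$ are independent of each other and of the entries. Set $m_{n,t}(\phi)=\Gamma_{n,t}(\phi^\circ)$. For Brownian entries, $m_{n,t}=\mu_t$. Finally, let
\begin{equation}\label{eq:N}
\N_n(t,\phi)=\sqrt n\,\{\mu_{n,t}(\phi)-m_{n,t}(\phi)\}-X_0(t)\ell_t(\phi).
\end{equation}
Here $\ell_t=0$ for $RC_n$, while $\ell_t(\phi)=t^{-1}\int x\phi(x)\mu_t(dx)$ for $SC_n$ and $t>0$. We set $\ell_0=0$.

Weak convergence in the space $\ell^\infty$ of bounded functions is understood as in \cite{VW}. Our first theorem concerns smooth test functions.

\begin{theorem}\label{thm:smooth}
Suppose Assumption I holds and $T>0$. Let $\mathcal S$ be a finite set of smooth functions, each derivative of which grows at most polynomially. Then $\N_n$ converges in distribution in $\ell^\infty([0,T]\times\mathcal S)$ to a centred Gaussian process $\N$, continuous in $t$, with
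\begin{equation}\label{eq:cov}
\E\,\N(t,\phi)\N(t',\psi)=2\Cov\big(\phi^\circ(W_t),\psi^\circ(W_{t'})\big)-2\min(t,t')\,\ell_t(\phi)\ell_{t'}(\psi).
\end{equation}
For $SC_n$ the convergence holds jointly with $X_0$, and $\N$ is independent of $X_0$.
\end{theorem}

Write $\br x=1+|x|$. For an integer $N\ge1$, let $\mathcal V_N$ be the set of left continuous functions $\phi$ of locally bounded variation with
\[
|\phi(0)|\le1,\qquad\int\br x^{-N}|d\phi(x)|\le1.
\]
This set contains every $I_x$, and a nonzero multiple of every polynomial of degree less than $N$. The next theorem is our main result.

\begin{theorem}\label{thm:main}
Suppose Assumption I holds, $0<a<T$ and $N\ge1$. Then $\N_n$ converges in distribution in $\ell^\infty([a,T]\times\mathcal V_N)$ to a tight centred Gaussian process $\N$, continuous in $t$, with covariance \eqref{eq:cov}. For $SC_n$ the convergence holds jointly with $X_0$, and $\N$ is independent of $X_0$.
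\end{theorem}

The law of $\N$ does not depend on $X$. With four moments the centring can be made deterministic, and one more term appears.

\begin{theorem}\label{thm:four}
Suppose Assumption I holds and $\kappa=\int y^4d\nu<\infty$. Replace $m_{n,t}$ by $\mu_t$ in \eqref{eq:N}. Then the convergence in Theorems \ref{thm:smooth} and \ref{thm:main} holds with the limit
\[
\N(t,\phi)+\sqrt{\vartheta\kappa}\,B(t)\,\partial_t\mu_t(\phi),
\]
where $B$ is a standard Brownian motion and $\N,B,X_0$ are independent.
\end{theorem}

The last theorem describes the net number of eigenvalues that cross a level during a short time.

\begin{theorem}\label{thm:meso}
Suppose Assumption I holds. Fix $a>0$ and $x\in\R$, with $x\ne0$ for $RC_n$. Let $\eps=\eps_n>0$ satisfy $\eps\to0$ and $n\eps^2\to\infty$, and put
\[
\mathcal C_n(t)=\sqrt{n/\eps}\,\big\{(\mu_{n,a+\eps^2t}-m_{n,a+\eps^2t})(I_x)-(\mu_{n,a}-m_{n,a})(I_x)\big\}.
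\]
Then $\mathcal C_n$ converges in distribution in $\ell^\infty[0,1]$ to the fractional Brownian motion $\mathcal C$ with $\mathcal C(0)=0$ and
\[
\E|\mathcal C(t)-\mathcal C(t')|^2=\vartheta^{3/2}\pi^{-1/2}\varrho_a(x)\,|t-t'|^{1/2}.
\]
If $\kappa<\infty$, the same holds with $\mu_t$ in place of $m_{n,t}$.
\end{theorem}

\begin{remark}
For Brownian entries and polynomial $\phi$ we have $\E\mu_{n,t}(\phi)=\mu_t(\phi)+O(1/n)$. So Theorem \ref{thm:smooth} contains the process convergence of \cite{BMS}. We do not use the covariance formula printed in the 2020 arXiv version of that paper. For $RC_n$ and $\phi=\psi=x^2$ that formula gives $0$. Formula \eqref{eq:cov} gives $2\min(t,t')^2$, in agreement with $\Tr RC_n(t)^2=\sum_{j<n}X_j(t)^2$.
\end{remark}

\begin{remark}
The fourth moment in Theorem \ref{thm:four} is necessary. Up to two terms, $\Tr M_n(1)^2$ is a multiple of a sum of i.i.d.\ copies of $X(1)^2$. Such sums have tight $\sqrt n$ fluctuations around constants only if $\E X(1)^4<\infty$.

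The condition $n\eps^2\to\infty$ in Theorem \ref{thm:meso} is also sharp. Let $X$ be a compensated Poisson process and let $n\eps^2\to c\in(0,\infty)$. With probability bounded away from zero, no entry jumps during the window. On that event $M_n$ changes by a matrix of rank one and $m_{n,t}$ is constant, so $\sup_t|\mathcal C_n(t)|\le(n\eps)^{-1/2}\to0$.
\end{remark}

For Brownian entries the Fourier coefficients of the input are independent. In that case Theorem \ref{thm:main} is an empirical central limit theorem of the kind proved by Kuelbs, Kurtz and Zinn \cite{KKZ}, who also showed that time zero has to be excluded. The index $1/4$ is known for independent Brownian particles \cite{DGL,Sw}. When the entries jump, the Fourier coefficients are dependent and may have discrete laws, and this is the case that needs a new argument. We cut an initial time interval into $q$ blocks and apply Hoeffding's decomposition to them. In the top term, the error of approximate independence is raised to the power $q$. In every other term, the test function is smoothed.

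Sections \ref{sec:smooth}, \ref{sec:main}, \ref{sec:four} and \ref{sec:meso} prove the four theorems in order.

\section{Proof of Theorem \ref{thm:smooth}}\label{sec:smooth}

Throughout, $n$ is large and $C,c$ are positive constants independent of $n$. The symbols $O_\P$ and $o_\P$ are uniform over the times, levels and test functions under discussion. Outer probability is used where needed. Put
\[
N'=3N+6,\qquad h(z)=\br z^{-N'-4},\qquad
\|f\|_{(m)}=\max_{|\alpha|\le7}\sup_{z\in\R^2}\br z^{-m}|\partial^\alpha f(z)|.
\]
Note that $h*h\le Ch$. We use two standard results.

\begin{result}[{\cite[Section VIII.3]{JS}}]\label{res:mart}
Let $\mathcal M_n$ be square integrable $\R^d$-valued martingales on $[0,T]$ starting at zero. Suppose that their predictable covariation matrices converge in probability, at every time, to a continuous deterministic function. Suppose also that, for each $\eta>0$, the compensator of $\sum_{t\le T}|\Delta\mathcal M_n|^2\one\{|\Delta\mathcal M_n|>\eta\}$ tends to zero in probability. Then $\mathcal M_n$ converges in distribution to the continuous Gaussian martingale with that covariation.
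\end{result}

\begin{result}[{a consequence of \cite[Theorems 1.5.4 and 1.5.6]{VW}}]\label{res:approx}
Suppose that, for each $\delta>0$, $U_n^\delta$ converges in distribution in $\ell^\infty$ to a tight centred Gaussian process $U^\delta$, and that the covariances of $U^\delta$ converge pointwise as $\delta\to0$. If
\[
\lim_{\delta\to0}\limsup_n\P(\|U_n-U_n^\delta\|_\infty>\eta)=0\quad\text{for every }\eta>0,
\]
then $U_n$ converges to a tight centred Gaussian process with the limiting covariance. This process is the weak limit of $U^\delta$, so it inherits continuity in any parameter.
\end{result}

We first write both spectra in terms of one planar model. Put $u_r=u(r/n)$, $z^*=(z_1,-z_2)$ and $K=\{k\in\Z_n:2k\ne0\}$. For $k,l\in K$ and $s,s'\in\mathbb C^2$, with the bilinear dot product,
\begin{equation}\label{eq:orth}
\sum_{j\in\Z_n}u_{jk}=0,\qquad
\frac1n\sum_{j\in\Z_n}(s\cdot u_{jk})(s'\cdot u_{jl})=\frac{s\cdot s'}2\one_{k=l}+\frac{s\cdot s'^*}2\one_{k=-l}.
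\end{equation}
For $RC_n$ let $X_j'=X_j$. For $SC_n$ let $X'_j$, $j\in\Z_n$, be independent copies of $\sqrt2X(\cdot/2)$, independent of $X_0$ and $X_{n/2}$, and realise
\[
X_j=(X_j'+X_{-j}')/\sqrt2,\qquad 0<j<n/2.
\]
In both cases $X_j'$ satisfies Assumption I with the same $\sigma$. Its L\'evy measure $\nu'$ has $\int y^4d\nu'=\vartheta\kappa$. Let $Z_k'(t)=n^{-1/2}\sum_jX_j'(t)u_{jk}$.

By the Fourier formulas for the eigenvalues \cite[Chapter 1]{BS}, all but at most two of them are given by
\begin{equation}\label{eq:eig}
\begin{aligned}
&\pm|Z_k'|,\quad 0<k<n/2,&&\text{for }RC_n,\\
&\sqrt2Z_{k,1}'+n^{-1/2}\{d_0+(-1)^kd_1\},\quad k\in K,&&\text{for }SC_n.
\end{aligned}
\end{equation}
Here $d_0=X_0-\sqrt2X_0'$. Also $d_1=X_{n/2}-\sqrt2X'_{n/2}$ for even $n$, and $d_1=0$ for odd $n$. The exceptional eigenvalues are martingales of bounded variance, so they are $O_\P(1)$ on $[0,T]$.

Next we regularise. Obtain $\tilde X_j$ from $X_j'$ by deleting the jumps of modulus above $\sqrt n$, recentring, and adding $n^{-2}$ times an independent standard Brownian motion. Its characteristics are $\sigma_n^2=\sigma^2+n^{-4}$ and $\nu_n=\nu'|_{[-\sqrt n,\sqrt n]}$. By dominated convergence,
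\[
\omega_n:=n^{-1}\int y^4d\nu_n\longrightarrow0.
\]
Let $Z_k=n^{-1/2}\sum_j\tilde X_ju_{jk}$, so that $Z_{-k}=Z_k^*$. Define $\Gamma_t$ like $\Gamma_{n,t}$, using $\sigma_n$ and the numbers $n^{-1/2}\Delta\tilde X_j(r)$ for $j\in\Z_n$ and $r\le t$.

Since $n\nu'(|y|>\sqrt n)\to0$, with probability tending to one no jump is deleted before time $T$. By \eqref{eq:orth}, recentring does not affect $Z_k$. Hence, with probability tending to one,
\begin{equation}\label{eq:close}
\max_{k\in K}\sup_{t\le T}|Z_k(t)-Z_k'(t)|\le1/n.
\end{equation}
Each $Z_k$ is a centred L\'evy process with bounded variance and jumps of length at most one. Therefore
\begin{equation}\label{eq:exp}
\E\sup_{t\le T}e^{m|Z_k(t)|}\le C_m\quad\text{for every }m.
\end{equation}

We shall twice use an interpolation bound. For a density $p$ on $\R^d$, $|\alpha|\le m$ and $0<r\le1$,
\begin{equation}\label{eq:interp}
|\partial^\alpha p(z)|\le Cr^{-d-m}\int_{|y-z|\le r}p(y)\,dy+Cr\|\nabla^{m+1}p\|_\infty .
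\end{equation}
It follows from Taylor's formula and the equivalence of norms on polynomials of degree at most $m$. Suppose $\nabla^{m+1}p$ and all moments of $p$ are bounded. Taking $r$ to be a negative power of $\br z$ shows that $\partial^\alpha p$ decays faster than any power, with uniform constants.

\begin{lemma}\label{lem:gamma}
Let $\Gamma$ be the law of $W_v+\sum_iy_iu(\theta_i)$, with $v$ and $y_i$ deterministic. Call $Q=v+\sum y_i^2$ its variance, and put $R=\sum y_i^4$. Let $\Xi$ be another law of this form, with variance $Q'$, and suppose $Q,Q'\le Q_1$. Then $\int e^{s\cdot z}d\Gamma\le e^{Q|s|^2/2}$ for $s\in\R^2$. Moreover, with constants depending only on $Q_0,Q_1,m,N$:
\begin{enumerate}
\item[(i)] $|(\Gamma-\gamma_Q)(f)|\le CR\|f\|_{(m)}$ and $|(\Gamma*\Xi-\Gamma)(f)|\le CQ'\|f\|_{(m)}$.
\item[(ii)] If $Q\ge Q_0>0$ and $R\le c$, then $\Gamma$ has a density, and
\[
|\partial^\alpha\Gamma|\le Ch\quad(|\alpha|\le4),\qquad|\Gamma-\gamma_Q|\le CRh,\qquad|\Gamma*\Xi-\Gamma|\le CQ'h .
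\]
\end{enumerate}
\end{lemma}

\begin{proof}
The exponential bound is Hoeffding's lemma. Following Lindeberg, replace the terms $y_iu(\theta_i)$ one at a time by Gaussian vectors with law $\gamma_{y_i^2}$. This gives
\[
\Gamma-\gamma_Q=\sum_i\Upsilon_i*\{\operatorname{Law}(y_iu(\theta_i))-\gamma_{y_i^2}\},
\]
where $\Upsilon_i$ has the same form as $\Gamma$, with variance $Q-y_i^2$. The two laws in braces have equal moments up to order three, and $\Xi$ is centred. Taylor's formula proves (i).

The Bessel function $J_0$ satisfies $|J_0(x)|\le(1+x^2)^{-c_1}$ for some $c_1\in(0,1/4]$. Indeed, $J_0(x)=1-x^2/4+O(x^4)$ at zero, $|J_0|<1$ elsewhere, and $J_0(x)=O(|x|^{-1/2})$. If $\max|y_i|\le\delta$, concavity of the logarithm gives
\[
|\widehat\Gamma(s)|=e^{-v|s|^2/4}\prod_i|J_0(y_i|s|)|\le(1+\delta^2|s|^2)^{-c_1Q/\delta^2}.
\]
Fix $\delta$ so small that $\delta^2\le Q_0/2$ and $c_1Q_0/\delta^2>8$, and let $R\le\delta^4$. Then $\Gamma$ and all $\Upsilon_i$ have five uniformly bounded derivatives. By \eqref{eq:interp}, their derivatives up to order four are bounded by $Ch$. The other two bounds follow from the same Taylor expansions, now applied to the densities, since $h(z+y)\le h(z)\br y^{N'+4}$.
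\end{proof}

Write $Q(t)$ and $R(t)$ for the parameters of $\Gamma_t$. We have $\E Q(t)=t(1+o(1))$ and $\Var Q(t)=\E R(t)=t\omega_n$. So, by Doob's inequality,
\[
\sup_{t\le T}|Q(t)-t|=o_\P(1),\qquad R(T)=o_\P(1).
\]
With probability tending to one, $\Gamma_t=\Gamma_{n,t}*\Xi_t$. The law $\Xi_t$ comes from the added Brownian motions and, for $SC_n$, from the jumps of $X_0'$ and $X_{n/2}'$. Its variance is $O_\P(1/n)$. Hence Lemma \ref{lem:gamma}(ii) applies to $\Gamma_t$ and $\Gamma_{n,t}$ for all $t\in[a,T]$, with probability tending to one. On both $[0,T]\times\mathcal S$ and $[a,T]\times\mathcal V_N$ we get
\begin{equation}\label{eq:mG}
m_{n,t}(\phi)=\Gamma_t(\phi^\circ)+O_\P(1/n).
\end{equation}
Here we use that $\phi^\circ$ is smooth for $\phi\in\mathcal S$, with derivatives of polynomial growth. For $RC_n$ this holds because a smooth even function of $x$ is a smooth function of $x^2$ \cite{Wh}.

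For deterministic real weights with $|w_k|\le1$, define
\[
\xi^w(t,f)=n^{-1/2}\sum_{k\in K}w_k\{f(Z_k(t))-\Gamma_t(f)\}.
\]
We omit $w$ when $w\equiv1$.

\begin{lemma}\label{lem:mart}
For every integer $m\ge0$ and $0\le t_0\le t_1\le T$,
\[
\E\sup_{t_0\le t\le t_1}\ \sup_{\|f\|_{(m)}\le1}|\xi^w(t,f)-\xi^w(t_0,f)|\le C\sqrt{t_1-t_0}.
\]
The same bound holds if, on some deterministic time intervals, the Gaussian parts and a fixed range of jumps are removed from both $Z_k$ and $\Gamma_t$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We derive an equation for exponential test functions. Fix $s\in\mathbb C^2$ with $|\operatorname{Im}s|\le1$. Write
\[
e_s(z)=e^{is\cdot z},\qquad\xi=\xi^w(t,e_s),\qquad\zeta_k=e_s(Z_k(t)),\qquad S^2=n^{-1}\sum_k|\zeta_k|^2 .
\]
By \eqref{eq:exp}, $\E|\zeta_k|^2\le C$. For $|y|\le\sqrt n$ put $v=ys/\sqrt n$, $\beta=\int_0^1e^{iv\cdot u(\theta)}d\theta$ and
\[
F(\theta)=e^{iv\cdot u(\theta)}-\beta-iv\cdot u(\theta)=\sum_{l\ne0}F_le^{2\pi il\theta}.
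\]
Since $|\operatorname{Im}v|\le1$, we have $|F''|\le C|v|^2$. Consequently
\begin{equation}\label{eq:F}
\sum_l|l||F_l|\le C|v|^2,\qquad|\beta-1|\le C|v|^2,\qquad|\beta|\le1+C|\operatorname{Im}v|^2 .
\end{equation}
Define
\[
H_j=\frac in\sum_kw_k\zeta_k\,s\cdot u_{jk},\qquad G_j=n^{-1/2}\sum_kw_k\zeta_kF(jk/n).
\]
A jump of $\tilde X_j$ of size $y$ multiplies $\Gamma_t(e_s)$ by $\beta$. It therefore changes $\xi$ to $\beta\xi+yH_j+G_j$. Let $\tilde P_j$ be the compensated jump measure of $\tilde X_j$. By It\^o's formula and \eqref{eq:orth}, with integrands evaluated at $t-$,
\begin{equation}\label{eq:sde}
d\xi=(\Psi\xi+b)\,dt+\sum_jH_j\,d\tilde X_j+\sum_j\int\{(\beta-1)\xi+G_j\}\tilde P_j(dt,dy),
\end{equation}
where
\[
\Psi=-\frac{\sigma_n^2}4\,s\cdot s+n\int(\beta-1)\,d\nu_n,\qquad b=\int\sum_jG_j\,d\nu_n.
\]

\textbf{Step 2.} We bound the coefficients. Multiplication by $l\ne0$ on $\Z_n$ is at most $|l|$-to-one. So Parseval's identity gives
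\[
\sum_j\Big|\sum_kc_ke^{2\pi iljk/n}\Big|^2\le|l|\,n\sum_k|c_k|^2 .
\]
Also, at most $|l|$ values of $k$ satisfy $lk=0$. With \eqref{eq:F}, these facts give
\begin{equation}\label{eq:coef}
\begin{gathered}
\sum_jH_j=0,\qquad\sum_j|H_j|^2\le C|s|^2S^2,\qquad\sum_j|G_j|^2\le C|s|^4y^4S^2/n,\\
\Big\|\sum_jG_j\Big\|_{L^2(\P)}\le C|s|^2y^2/\sqrt n,\qquad n\int|\beta-1|^2d\nu_n\le C|s|^4\omega_n .
\end{gathered}
\end{equation}
For real $s$, the bound on $\sum_jG_j$ holds pointwise and $S\le1$.

All moments of $\xi$ are finite, because $Z_k$ and $Q$ have bounded jumps. From \eqref{eq:sde},
\begin{align*}
\frac d{dt}\E|\xi|^2={}&\Big\{-\frac{\sigma_n^2}2\operatorname{Re}(s\cdot s)+n\int(|\beta|^2-1)\,d\nu_n\Big\}\E|\xi|^2
+2\operatorname{Re}\E\int\overline{\beta\xi}\sum_jG_j\,d\nu_n\\
&+\E\sum_j\Big\{\sigma_n^2|H_j|^2+\int|yH_j+G_j|^2d\nu_n\Big\}.
\end{align*}
By \eqref{eq:F}, the first expression in braces is at most $C$, uniformly in $\operatorname{Re}s$. Thus the right side is at most $C\E|\xi|^2+C\br s^4$. Gronwall's inequality gives $\E|\xi|^2\le C\br s^4$. Insert this in \eqref{eq:sde}, and use $|\Psi|\le C\br s^2$ and Doob's inequality. We obtain
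\begin{equation}\label{eq:sup}
\E\sup_{t_0\le t\le t_1}|\xi^w(t,e_s)-\xi^w(t_0,e_s)|\le C\br s^4\sqrt{t_1-t_0}.
\end{equation}

\textbf{Step 3.} For $\|f\|_{(m)}\le1$ write $f=(1+|z|^2)^{m+2}g$. Then $|\widehat g(s)|\le C\br s^{-7}$, and
\[
\xi^w(t,f)=(2\pi)^{-2}\int_{\R^2}\widehat g(s)\,(1-\Delta_s)^{m+2}\xi^w(t,e_s)\,ds .
\]
By Cauchy's formula on polydiscs of radius $1/2$, the bound \eqref{eq:sup} also holds for each fixed derivative in $s$ at real points. Since $\br s^{-3}$ is integrable, the first assertion follows. Removing parts of the processes replaces $\sigma_n$ and $\nu_n$ by smaller ones at some times, and all the estimates remain valid.
\end{proof}

\begin{proposition}\label{prop:clt}
Let $\mathcal F$ be a class of smooth real functions on $\R^2$ whose derivatives of orders $0$ to $8$ are bounded by $C\br z^m$. Then
\[
\xi_0(t,f):=\xi(t,f)-X_0'(t)\gamma_t(\partial_1f)
\]
converges in distribution in $\ell^\infty([0,T]\times\mathcal F)$ to a tight centred Gaussian process, continuous in $t$, with covariance
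\begin{equation}\label{eq:cov0}
\Cov\big(f(W_t),\,g(W_{t'})+g(W_{t'}^*)\big)-\min(t,t')\,\gamma_t(\partial_1f)\gamma_{t'}(\partial_1g).
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1.} Take $f=e_s$ with $s$ real, and write $H_j=H_j(t,s)$. Then $\Psi\to-|s|^2/4$. By \eqref{eq:coef}, the term $b$ and the last martingale in \eqref{eq:sde} are negligible. Solving the remaining linear equation gives
\[
\xi(t,e_s)=e^{-t|s|^2/4}\sum_j\int_0^te^{r|s|^2/4}H_j(r-,s)\,d\tilde X_j(r)+o_\P(1).
\]
By Lemmas \ref{lem:gamma} and \ref{lem:mart}, $n^{-1}\sum_ke_s(Z_k(r))\to e^{-r|s|^2/4}$ in probability, uniformly in $r$. Hence $H_0(r,s)\to is_1e^{-r|s|^2/4}$ boundedly. The term $j=0$ therefore equals $X_0'(t)\gamma_t(\partial_1e_s)+o_\P(1)$. It follows that
\[
\xi_0(t,e_s)=e^{-t|s|^2/4}\mathcal M(t,s)+o_\P(1),\qquad
\mathcal M(t,s)=\sum_{j\ne0}\int_0^te^{r|s|^2/4}H_j(r-,s)\,d\tilde X_j(r).
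\]
By \eqref{eq:orth},
\[
\sum_jH_j(r,s)H_j(r,s')\longrightarrow-\tfrac12(s\cdot s')e^{-r|s+s'|^2/4}-\tfrac12(s\cdot s'^*)e^{-r|s+s'^*|^2/4}.
\]
So the bilinear predictable covariation of $\mathcal M(\cdot,s)$ and $\mathcal M(\cdot,s')$ converges in probability to
\[
(e^{-ts\cdot s'/2}-1)+(e^{-ts\cdot s'^*/2}-1)+ts_1s_1'.
\]
This gives \eqref{eq:cov0} for exponentials. Complex conjugates correspond to replacing $s$ by $-s$.

\textbf{Step 2.} We check the jump condition of Result \ref{res:mart}. Kunita's inequality \cite[Section 4.4]{Ap} bounds the fourth moment of a martingale in \eqref{eq:sde}, up to a constant, by the expected square of its predictable variation plus the expected sum of the fourth powers of its jumps. With \eqref{eq:coef}, it gives for fixed real $s$ and any weights
\[
\E|\xi^w(t,e_s)|^4\le C\int_0^t\E|\xi^w(r,e_s)|^4dr+C(1+n\omega_n).
\]
Thus $\E|\xi^w(t,e_s)|^4\le C(1+n\omega_n)$.

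For $j\ne0$ we have $|\sum_{k\in K}u_{jk}|\le2$. Hence $H_j=in^{-1/2}\xi^w(t,e_s)+O(1/n)$, with the bounded weights $w_k=s\cdot u_{jk}$. Therefore
\[
\sum_{j\ne0}\E|H_j|^4\le C(n^{-1}+\omega_n)\longrightarrow0 .
\]
Since $\sum_j|H_j|^2\le C$, the compensator in Result \ref{res:mart} is at most
\[
C\int_0^T\!\!\int y^2\,\one\{C|y|\max_{j\ne0}|H_j(r,s)|>\eta\}\,\nu'(dy)\,dr .
\]
Its expectation tends to zero by dominated convergence. This proves the proposition for finite sets of trigonometric polynomials.

\textbf{Step 3.} By the Arzel\`a--Ascoli theorem, $\mathcal F$ is totally bounded in $\|\cdot\|_{(m+1)}$. Each of its members can be approximated in this norm by trigonometric polynomials: cut it off, periodise with a large period, and truncate the Fourier series. Lemma \ref{lem:mart} and Result \ref{res:approx} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
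For $RC_n$, equations \eqref{eq:eig}--\eqref{eq:exp} and \eqref{eq:mG} give $\N_n(t,\phi)=\xi(t,\phi^\circ)+o_\P(1)$. Also $\gamma_t(\partial_1\phi^\circ)=0$.

For $SC_n$, Taylor's formula produces the additional term
\[
\frac1n\sum_{k\in K}\{d_0+(-1)^kd_1\}(\phi')^\circ(Z_k)=d_0\,\mu_t(\phi')+o_\P(1).
\]
The equality follows from Lemmas \ref{lem:gamma} and \ref{lem:mart}, with the weights $1$ and $(-1)^k$. For $t>0$ we have $\ell_t(\phi)=\mu_t(\phi')$ and $\gamma_t(\partial_1\phi^\circ)=\sqrt2\,\ell_t(\phi)$.

In both cases, then, $\N_n(t,\phi)=\xi_0(t,\phi^\circ)+o_\P(1)$. Since $\phi^\circ(z^*)=\phi^\circ(z)$, the covariance \eqref{eq:cov0} reduces to \eqref{eq:cov}. For $SC_n$ the process $\xi_0$ is independent of $X_0$, which gives the joint convergence.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Fix $y_0\ge1$ with $\sigma^2+\int_{|y|\le y_0}y^2d\nu'>0$, and fix an integer $q\ge960$. Divide $(0,a]$ into $q$ equal intervals. Let $Y_k^i$ be the contribution to $Z_k$, during the $i$th interval, of the Gaussian parts and the compensated jumps of the $\tilde X_j$ of modulus at most $y_0$. The blocks $Y^i=(Y_k^i)_k$ are i.i.d. Put
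\[
v=\E|Y_k^i|^2,\qquad Y_k=\sum_{i=1}^qY_k^i,\qquad A_k(t)=Z_k(t)-Y_k\quad(t\ge a).
\]
The process $A=(A_k)$ is independent of the blocks and does not depend on $q$.

Let $K_+$ be the set of $0<k<n/2$ whose order in $\Z_n$ is at least $n^{1/10}$. At most $n^{1/5}$ elements of $\Z_n$ have smaller order.

The following local limit theorem needs no smoothness of $\nu$. The use of high order differences along a well chosen step comes from work on random trigonometric polynomials \cite{KS,CN}.

\begin{lemma}\label{lem:llt}
Fix $r$. For distinct $k_1,\dots,k_r\in K_+$, the density $p_{\mathbf k}$ of $(Y^1_{k_1},\dots,Y^1_{k_r})$ satisfies
\[
|p_{\mathbf k}-\gamma_v^{\otimes r}|\le Cn^{-1/8}h^{\otimes r}.
\]
For a single $k\in K_+$, we also have $|\partial^\alpha p_k|\le Ch$ for $|\alpha|\le7$, and $\|p_k-p_1\|_{L^1}\le C/n$.
\end{lemma}

\begin{proof}
Let $\mathbf s=(s_1,\dots,s_r)\in(\R^2)^r$ and $x_j=n^{-1/2}\sum_ls_l\cdot u_{jk_l}$. By \eqref{eq:orth},
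\[
\sum_jx_j^2=|\mathbf s|^2/2,\qquad\max_j|x_j|\le\sqrt{r/n}\,|\mathbf s|.
\]
Put $\psi(x)=\sigma^2x^2/2+\int_{|y|\le y_0}(1-\cos xy)\,d\nu'$. The characteristic function satisfies
\[
|\widehat p_{\mathbf k}(\mathbf s)|=\exp\Big\{-\frac aq\Big(\sum_j\psi(x_j)+\frac{|\mathbf s|^2}{4n^4}\Big)\Big\}.
\]
We have $\psi(x)\ge cx^2$ for $|x|\le1/y_0$, and $\psi(x-x')\le2\psi(x)+2\psi(x')$ for all $x,x'$. Hence $\sum_j\psi(x_j)\ge c|\mathbf s|^2$ whenever $|\mathbf s|\le\rho:=\sqrt{n/r}/y_0$.

Suppose now that $\rho<|\mathbf s|\le n^4$, and label the indices so that $|s_1|$ is largest. Let $m=80r$. For $b\in\Z_n$, apply the difference operator $x_j\mapsto x_{j+b}-x_j$ to the sequence $m$ times. The result is a sequence of the same form, whose coefficient vector has length
\[
L(b)=\Big(\sum_l|s_l|^2\,|2\sin(\pi bk_l/n)|^{2m}\Big)^{1/2}.
\]
Each difference multiplies $\sum_j\psi(x_j)$ by at most $4$. Therefore
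\begin{equation}\label{eq:diff}
\sum_j\psi(x_j)\ge c\,4^{-m}L(b)^2\qquad\text{whenever }L(b)\le\rho .
\end{equation}
Some cube of side $n^{-1/(20r)}$ in $(\R/\Z)^r$ contains $(bk_l/n)_l$ for at least $n^{19/20}$ values of $b$. At most $n^{9/10}$ values satisfy $bk_1=0$. Taking differences, we find $b$ with $bk_1\ne0$ such that every $bk_l/n$ is within $n^{-1/(20r)}$ of an integer. For this $b$ we have $L(b)\le C\le\rho$.

Now double $b$ repeatedly. At some stage $bk_1/n$ is at distance at least $1/4$ from the integers, and then $L(b)\ge2^{m/2}|s_1|>\rho$. Since $L(2b)\le2^mL(b)$, some intermediate value satisfies $2^{-m}\rho\le L(b)\le\rho$. So \eqref{eq:diff} gives $\sum_j\psi(x_j)\ge cn$.

For $|\mathbf s|>n^4$ we use the term $|\mathbf s|^2/(4n^4)$. Altogether,
\begin{equation}\label{eq:decay}
|\widehat p_{\mathbf k}(\mathbf s)|\le C\exp(-c|\mathbf s|^{1/4}).
\end{equation}
All moments of $p_{\mathbf k}$ are bounded, as in \eqref{eq:exp}. By \eqref{eq:interp}, the densities $p_{\mathbf k}$ lie in a bounded subset of the Schwartz space.

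Expanding the characteristic exponent to second order shows that the characteristic functions of $p_{\mathbf k}$ and $\gamma_v^{\otimes r}$ differ by at most $C|\mathbf s|^3n^{-1/2}$. Take the geometric mean of this bound with \eqref{eq:decay} and invert. The densities then differ by at most $Cn^{-1/4}$. They also differ by at most $C(h^{\otimes r})^2$, and a second geometric mean gives the first assertion.

Finally, for $l\le9$ the sum $\sum_j(s\cdot u_{jk})^l$ is the same for all $k\in K_+$, because $k$ has order at least $10$. Hence $|\widehat p_k-\widehat p_1|\le C|s|^{10}n^{-4}$. The same two geometric means give $\|p_k-p_1\|_{L^1}\le C/n$.
\end{proof}

Let $\E_i$ denote integration over the block $Y^i$, and put $\E_J=\prod_{i\in J}\E_i$. The operator $\Pi=\prod_{i=1}^q(1-\E_i)$ is the top projection in Hoeffding's decomposition. For a deterministic array $g=(g_k)_{k\in K_+}$ of Borel functions, bounded by a fixed constant, define
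\[
\Theta(g)=n^{-1/2}\sum_{k\in K_+}\Pi[g_k(Y_k)],\qquad|g|_*=\frac1n\sum_{k\in K_+}\int|g_k|h .
\]

\begin{lemma}\label{lem:moment}
Consider a product of a fixed number of factors $\Pi[g_k(Y_k)]$, whose distinct indices are $k_1,\dots,k_r$.
\begin{enumerate}
\item[(i)] If some index occurs only once, the expectation is $O(n^{-q/8})$.
\item[(ii)] In all cases, the expected modulus is at most $C\prod_{l=1}^r\int|g_{k_l}|h$.
\end{enumerate}
Consequently, $\E\,\Theta(g)^{2p}\le C(|g|_*+1/n)^p$ for every integer $1\le p\le q/16$.
\end{lemma}

\begin{proof}
Suppose $k_1$ occurs only once. The expectation is the integral of a bounded function against $P^{\otimes q}$, where $P=p_{\mathbf k}$. Let $P'=p_{k_1}\otimes p_{(k_2,\dots,k_r)}$. The factor $\Pi[g_{k_1}(Y_{k_1})]$ has mean zero in each of its $q$ variables. So the integral vanishes if $P'$ is used in any one of the $q$ blocks. Expanding $P=P'+(P-P')$, we see that the expectation equals the integral against $(P-P')^{\otimes q}$. Lemma \ref{lem:llt} gives $\|P-P'\|_{L^1}\le Cn^{-1/8}$, and (i) follows.

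For (ii), keep one factor for each index and bound the others by a constant. Use $|\Pi[g_k(Y_k)]|\le\sum_J\E_J|g_k(Y_k)|$. Lemma \ref{lem:llt} gives $p_{\mathbf k}\le Ch^{\otimes r}$ and $p_k\le Ch$. Therefore, for any sets $J_1,\dots,J_r$,
\begin{equation}\label{eq:prod}
\E\prod_{l=1}^r\E_{J_l}|g_{k_l}(Y_{k_l})|\le C\prod_{l=1}^r\int|g_{k_l}|h^{*q}\le C\prod_{l=1}^r\int|g_{k_l}|h .
\end{equation}

Now expand $\Theta(g)^{2p}$. The terms covered by (i) contribute at most $Cn^{p-q/8}\le Cn^{-p}$. The remaining terms have $r\le p$ and contribute at most $Cn^{-p}\sum_{r\le p}(n|g|_*)^r$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $0<\eps,\delta\le1$ and $L\ge1$. Suppose that a class $\mathcal H$ of arrays, bounded by a fixed constant, has the following properties.
\begin{enumerate}
\item[(i)] $|g|_*\le\delta\eps$ for all $g\in\mathcal H$.
\item[(ii)] For each $\rho\in(0,1]$, it has a $\rho\eps$-net for $|\cdot|_*$ of size at most $L\rho^{-10}$.
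\item[(iii)] It has a $1/n$-net for $\max_k\|g_k\|_\infty$ of size at most $Ln^{20}$.
\end{enumerate}
Then $\E\sup_{\mathcal H}|\Theta|\le C_L(\delta^{1/3}\eps^{1/2}+n^{-1/3})$.
\end{lemma}

\begin{proof}
We use the usual chaining argument, with Lemma \ref{lem:moment} for $2p=120$. Passing to the net in (iii) costs $O(n^{-1/2})$. Take the nets in (ii) for $\rho=2^{-l}\delta$, beginning with $\{0\}$ at $l=0$ and stopping as soon as $\rho\eps\le1/n$. Link each point to a nearest point of the preceding net. The expected maximum of the increments at scale $\rho$ is at most $C(L\rho^{-10})^{1/120}(\rho\eps)^{1/2}$. These bounds sum to at most $C_L\delta^{1/3}\eps^{1/2}$. Linking the net in (iii) to the finest of these nets costs at most $C(Ln^{20})^{1/120}n^{-1/2}\le C_Ln^{-1/3}$.
\end{proof}

We now construct the nets. Put $\|A\|=(n^{-1}\sum_{k\in K_+}|A_k|^2)^{1/2}$, and consider a time interval in $[a,T]$ of length at most $C\eps^2$. With probability at least $1-C/L$,
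\begin{equation}\label{eq:cover}
\begin{gathered}
\text{for every $\rho\in(0,1]$, the path of $A$ on this interval}\\
\text{is covered by $L\rho^{-3}$ balls of radius $\rho\eps$.}
\end{gathered}
\end{equation}
To see this, start a new ball each time the path leaves the current one. The process $A$ is a martingale with $\E\|A(t)-A(t')\|^2\le C|t-t'|$. By orthogonality of its increments, the expected number $n_\rho$ of balls is at most $C\rho^{-2}$. Markov's inequality for $\sum_{l\ge0}2^{-3l}n_{2^{-l}}$ gives \eqref{eq:cover}.

Let $\Lambda(z)=|z|$ for $RC_n$ and $\Lambda(z)=z_1$ for $SC_n$. A line or a circle meets a unit square in length at most $4$. So the coarea formula gives, for $0<\delta\le3$,
\begin{equation}\label{eq:strip}
\int\one\{|\Lambda(z+y)-x|\le\delta\}\,h(y)\,dy\le C\delta\min\{1,(\br z/\br x)^{N'}\}.
\end{equation}
For the last factor, note that $\br x\le4\br z\br y$ on the region of integration.

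Choose a smooth nonincreasing function $\chi$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Put
\[
f_{x,\delta}(z)=\chi\big((\Lambda(z)-x)/\delta\big),\qquad f_x=f_{x,1/n}.
\]
The function $f_{x,\delta}$ is an average of the indicators $\one\{\Lambda\le x+\delta\theta\}$ over $\theta\in[0,1]$. Hence \eqref{eq:strip} implies
\begin{equation}\label{eq:lip}
\int|f_{x,\delta}(z+y)-f_{x',\delta}(z'+y)|\,h(y)\,dy\le C(|x-x'|+|z-z'|).
\end{equation}
For $\delta\ge1/n$ these functions are also $Cn$-Lipschitz in $(x,z)$.

From now on the weights satisfy $w_k=w_{-k}$. For a function $g$ on $\R^2$, let $g^t$ denote the array $(w_kg(A_k(t)+\cdot))_{k\in K_+}$. We evaluate $\Theta(g^t)$ with $A$ held fixed.

Consider differences of two arrays $f_{x,\delta}^t$ with fixed widths $\delta\ge1/n$. Let their two times range over an interval on which \eqref{eq:cover} holds, and their two levels over an interval of length $C\eps$. Every such class satisfies (ii) and (iii) of Lemma \ref{lem:chain}, with a larger $L$. Indeed, \eqref{eq:lip} gives $C_L\rho^{-8}$ points for (ii). For (iii), use radius $cn^{-5/2}$ for $A$ and mesh $cn^{-2}$ for the levels. This gives $C_Ln^{19}$ points.

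For $J\subset\{1,\dots,q\}$, let $Z_k^J$ and $\Gamma_t^J$ be obtained from $Z_k$ and $\Gamma_t$ by removing the Gaussian parts and the jumps that make up the blocks in $J$. Let $\xi^J$ be the corresponding version of $\xi^w$, with the sum restricted to $K_+$. Put $g_J(z)=\int g(z+y)\,p_1^{*|J|}(dy)$, so that $g_\emptyset=g$.

\begin{lemma}\label{lem:decomp}
Uniformly over $t\in[a,T]$ and Borel functions with $|g|\le1$ and $g(z^*)=g(z)$,
\[
\xi^w(t,g)=2\Theta(g^t)-2\sum_{J\ne\emptyset}(-1)^{|J|}\xi^J(t,g_J)+O_\P(n^{-3/10}).
\]
\end{lemma}

\begin{proof}
By symmetry and the bound on the number of frequencies of small order, $\xi^w(t,g)=2\xi^\emptyset(t,g)+O(n^{-3/10})$. Expand $\Pi$ and replace $p_k$ by $p_1$, using Lemma \ref{lem:llt}. This gives
\[
\Theta(g^t)=\sum_J(-1)^{|J|}\xi^J(t,g_J)+n^{-1/2}\Big(\sum_{k\in K_+}w_k\Big)\sum_J(-1)^{|J|}\Gamma_t^J(g_J)+O(n^{-1/2}).
\]
Let $\Gamma^{(i)}$ be the convolution factor of $\Gamma_t$ that comes from block $i$. Then
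\[
\sum_J(-1)^{|J|}\,\Gamma_t^J*p_1^{*|J|}=\Gamma_t^{\{1,\dots,q\}}*(\Gamma^{(1)}-p_1)*\dots*(\Gamma^{(q)}-p_1).
\]
The jumps in a block are bounded by $y_0$. So $\Gamma^{(i)}$ has $Q=v+O_\P(n^{-1/2})$ and $R=O_\P(1/n)$. By Lemmas \ref{lem:gamma} and \ref{lem:llt}, $\|\Gamma^{(i)}-p_1\|_{L^1}=O_\P(n^{-1/8})$. The signed measure above thus has total variation $O_\P(n^{-q/8})$, which proves the lemma.
\end{proof}

\begin{proposition}\label{prop:rough}
For every $\eta>0$,
\[
\lim_{\delta\to0}\limsup_n\P\Big(\sup_{t\in[a,T]}\ \sup_{|x-x'|\le\delta}\br x^N|\xi^w(t,f_{x'}-f_{x,\delta})|>\eta\Big)=0 .
\]
\end{proposition}

\begin{proof}
Let $g=f_{x'}-f_{x,\delta}$. It vanishes unless $|\Lambda-x|\le2\delta$. The levels $|x|>\log^2n$ are negligible, by \eqref{eq:exp} and the subgaussian tails of $\Gamma_t$. For the other levels we apply Lemma \ref{lem:decomp}. Its error remains negligible after multiplication by $\br x^N$.

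If $J\ne\emptyset$, then $|\partial^\alpha p_1^{*|J|}|\le Ch$ for $|\alpha|\le7$. So \eqref{eq:strip} gives $\br x^N\|g_J\|_{(N')}\le C\delta$. By Lemma \ref{lem:mart}, the expected supremum of $\br x^N|\xi^J(t,g_J)|$ is at most $C\delta$.

For the term $\Theta$ we condition on $A$. The bound \eqref{eq:exp} also holds for $A_k$. So, with probability at least $1-C/L$, \eqref{eq:cover} holds on $[a,T]$ with $\eps=1$, and
\[
\sup_t\frac1n\sum_k\br{A_k(t)}^{N'}\le L .
\]
On this event, \eqref{eq:strip} gives $|g^t|_*\le CL\delta\br m^{-N'}$ for $x\in[m,m+1]$, $m\in\Z$. Apply Lemma \ref{lem:chain} to each of these intervals. The conditional expectation of $\sup\br x^N|\Theta(g^t)|$ is at most
\[
C_L\sum_{|m|\le1+\log^2n}\br m^N\big(\delta^{1/3}\br m^{-N'/3}+n^{-1/3}\big)\le C_L\delta^{1/3}+o(1).
\]
Let $n\to\infty$, then $\delta\to0$, and finally $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
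\textbf{Step 1.} We compare eigenvalue counts with the functions $f_x$. For weights $0\le w_k\le1$, put
\[
U^w(t,x)=n^{-1/2}\sum_{k\in K}w_k\big(\one\{\Lambda(Z_k'(t))\le x\}-\Gamma_t(\Lambda\le x)\big).
\]
On the event \eqref{eq:close}, the indicator lies between $f_{x-2/n}(Z_k)$ and $f_{x+1/n}(Z_k)$. By Lemma \ref{lem:gamma}(ii) and \eqref{eq:strip}, with probability tending to one,
\begin{equation}\label{eq:sand}
\xi^w(t,f_{x-2/n})-\frac C{\sqrt n\br x^N}\le U^w(t,x)\le\xi^w(t,f_{x+1/n})+\frac C{\sqrt n\br x^N}.
\end{equation}
The same holds if the inequality in the indicator is strict.

Now use \eqref{eq:eig} and \eqref{eq:mG}. For $RC_n$ and $x\ge0$,
\begin{equation}\label{eq:RC}
\sqrt n(\mu_{n,t}-m_{n,t})(I_x)=\tfrac12U(t,x)+O_\P(n^{-1/2}\br x^{-N}).
\end{equation}
For $x<0$ the main term is $-\tfrac12U(t,|x|)$, with strict inequality in the indicator.

For $SC_n$, let $w^+$ and $w^-$ be the indicators of even and odd $k$ if $n$ is even, and let $w^\pm\equiv1/2$ if $n$ is odd. Put
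\[
x_\pm(t)=\frac{x-n^{-1/2}\{d_0(t)\pm d_1(t)\}}{\sqrt2},\qquad\tilde\varrho_t(x)=\frac d{dx}\Gamma_t(I_x^\circ).
\]
We have $\sum_kw_k^\pm=n/2+O(1)$. Taylor's formula for $\Gamma_t(\Lambda\le x_\pm)$ and Lemma \ref{lem:gamma}(ii) give
\begin{equation}\label{eq:SC}
\sqrt n(\mu_{n,t}-m_{n,t})(I_x)=\sum_\pm U^{w^\pm}(t,x_\pm(t))-d_0(t)\tilde\varrho_t(x)+O_\P(n^{-1/2}\br x^{-N}).
\end{equation}
The same lemma shows that $\br x^N(\tilde\varrho_t(x)-\varrho_t(x))=o_\P(1)$.

\textbf{Step 2.} Define smooth approximations of $I_x^\circ$ by
\[
f^{x,\delta}=\begin{cases}
\frac12+\frac12f_{x,\delta}&\text{for }RC_n,\ x\ge0,\\
\frac12-\frac12f_{|x|,\delta}&\text{for }RC_n,\ x<0,\\
f_{x/\sqrt2,\delta}&\text{for }SC_n.
\end{cases}
\]
For $RC_n$ we have $\gamma_t(\partial_1f^{x,\delta})=0$. For $SC_n$,
\[
\ell_t(I_x)=-\varrho_t(x),\qquad\gamma_t(\partial_1f^{x,\delta})=-\sqrt2\varrho_t(x)+O(\delta\br x^{-N}).
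\]
Recall that $d_0=X_0-\sqrt2X_0'$. Combining \eqref{eq:sand}--\eqref{eq:SC} with Proposition \ref{prop:rough}, we find that
\begin{equation}\label{eq:final}
\sup_{t\in[a,T],\,x\in\R}\br x^N|\N_n(t,I_x)-\xi_0(t,f^{x,\delta})|
\end{equation}
tends to zero in probability as $n\to\infty$ and then $\delta\to0$.

\textbf{Step 3.} Every $\phi\in\mathcal V_N$ satisfies $\phi=\phi(0)-\int(I_x-\one_{x\ge0})\,d\phi(x)$. Define
\[
\phi^\delta=\phi(0)-\int(f^{x,\delta}-\one_{x\ge0})\,d\phi(x).
\]
Both $\N_n$ and $\xi_0$ are linear in the test function and vanish on constants. Hence $|\N_n(t,\phi)-\xi_0(t,\phi^\delta)|$ is bounded by \eqref{eq:final}.

The function $f^{x,\delta}-\one_{x\ge0}$ vanishes unless $\br x\le C\br z$. So, for fixed $\delta$, the class $\{\phi^\delta:\phi\in\mathcal V_N\}$ satisfies the hypothesis of Proposition \ref{prop:clt}. As $\delta\to0$, dominated convergence gives $\phi^\delta\to\phi^\circ$ in $L^2(\gamma_t)$. Thus
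\[
\gamma_t(\partial_1\phi^\delta)=\frac2t\gamma_t(z_1\phi^\delta)\longrightarrow\sqrt2\,\ell_t(\phi),
\]
and \eqref{eq:cov0} converges to \eqref{eq:cov}. Result \ref{res:approx} proves the convergence. For $SC_n$ the approximating processes are independent of $X_0$, which gives the last assertion.
\end{proof}

\section{Proof of Theorem \ref{thm:four}}\label{sec:four}

Since $\kappa<\infty$, we have $R(T)=O_\P(1/n)$. Moreover,
\begin{equation}\label{eq:Q}
\sqrt n\{Q(t)-t\}=\mathcal B_n(t)+O(n^{-1/2}),\qquad
\mathcal B_n(t)=n^{-1/2}\sum_j\int_0^t\!\!\int y^2\,\tilde P_j(dr,dy).
\end{equation}
The martingale $\mathcal B_n$ has predictable variation $t\int y^4d\nu_n\to\vartheta\kappa t$. It satisfies the jump condition of Result \ref{res:mart}, by dominated convergence.

By \eqref{eq:coef}, $\sum_{j\ne0}H_j=-H_0$. So the predictable covariation of $\mathcal B_n$ with the martingale $\mathcal M(\cdot,s)$ of Proposition \ref{prop:clt} is
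\[
-n^{-1/2}\int y^3d\nu_n\int_0^te^{r|s|^2/4}H_0(r,s)\,dr=O(n^{-1/2}).
\]
Thus $\mathcal B_n$ converges to $\sqrt{\vartheta\kappa}B$ jointly with these martingales, and the limits are independent. The approximations in the proofs of Theorems \ref{thm:smooth} and \ref{thm:main} preserve this joint convergence. For $SC_n$, all these martingales are independent of $X_0$.

By \eqref{eq:mG} and Lemma \ref{lem:gamma}, $m_{n,t}(\phi)=\mu_{Q(t)}(\phi)+O_\P(1/n)$ on either index set. The derivative $\partial_t^2\mu_t(\phi)$ is bounded on $[0,2T]\times\mathcal S$ and on $[a/2,2T]\times\mathcal V_N$. Taylor's formula and \eqref{eq:Q} give
\begin{equation}\label{eq:det}
\sqrt n\{m_{n,t}(\phi)-\mu_t(\phi)\}=\mathcal B_n(t)\,\partial_t\mu_t(\phi)+O_\P(n^{-1/2}).
\end{equation}
Adding this to $\N_n$ proves the theorem. \qed

\section{Proof of Theorem \ref{thm:meso}}\label{sec:meso}

We use Section \ref{sec:main} with $T=a+1$ and $N=1$. Write $t_\eps=a+\eps^2t$. Let $x_0=|x|$ for $RC_n$ and $x_0=x/\sqrt2$ for $SC_n$, and put $f=f_{x_0}$. The hypothesis on $\eps$ gives $n^{-1/2}=o(\eps)$ and $n^{-3/10}=o(\sqrt\eps)$.

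\smallskip
\noindent\textbf{Step 1.} Put $D_k(t)=\eps^{-1}\{A_k(t_\eps)-A_k(a)\}$ for $0\le t\le1$, and let $v_0=\lim_nqv\in(0,a]$. The number $qv$ does not depend on $q$.

Take any sequence of pairs $k\ne l$ in $K_+$. Then $A_k(a),A_l(a),D_k,D_l$ converge jointly in distribution to four independent limits. The first two have law $\gamma_{a-v_0}$ and the last two are copies of $W$. This follows from \eqref{eq:orth} and Result \ref{res:mart}. The jump condition for $D_k$ holds because
\[
\int_{|y|>\eta\eps\sqrt n}y^2d\nu'\longrightarrow0 .
\]
Doob's inequality gives $\E\sup_t|D_k(t)|^2\le C$. Consequently,
\begin{equation}\label{eq:osc}
\lim_{\delta\to0}\limsup_n\frac1n\sum_{k\in K_+}\E\sup_{|t-t'|\le\delta}|D_k(t)-D_k(t')|=0 .
\end{equation}

\smallskip
\noindent\textbf{Step 2.} We prove tightness and reduce the problem to $\Theta$. We claim that
\begin{equation}\label{eq:equi}
\eps^{-1/2}\sup\big\{|\xi^w(t_\eps,f_{x'})-\xi^w(t'_\eps,f)|:\ |t-t'|\le\delta,\ |x'-x_0|\le\delta\eps\big\}
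\end{equation}
tends to zero in probability as $n\to\infty$ and then $\delta\to0$.

Apply Lemma \ref{lem:decomp}. For $J\ne\emptyset$ we have $\|f_J\|_{(0)}\le C$, and \eqref{eq:lip} gives $\|(f_{x'}-f)_J\|_{(0)}\le C\eps$. By Lemma \ref{lem:mart}, the terms $\xi^J$ contribute $O_\P(\eps)$ to the difference in \eqref{eq:equi}. The arrays that appear in $\Theta$ satisfy
\[
|f_{x'}^{t_\eps}-f^{t'_\eps}|_*\le C\eps\Big(\delta+\frac1n\sum_k|D_k(t)-D_k(t')|\Big),
\]
again by \eqref{eq:lip}. Condition on $A$ and use \eqref{eq:osc}, \eqref{eq:cover} and Lemma \ref{lem:chain}. This proves the claim.

All levels that occur in \eqref{eq:sand}--\eqref{eq:SC} are within $O_\P(n^{-1/2})=o_\P(\eps)$ of $x_0$. The term $d_0(t)\tilde\varrho_t(x)$ in \eqref{eq:SC} changes by $O_\P(\eps)$ during the window. Indeed, Doob's inequality controls $d_0$. Also, $\Gamma_{t_\eps}$ is the convolution of $\Gamma_a$ with a law of variance $O_\P(\eps^2)$, so Lemma \ref{lem:gamma}(ii) controls $\tilde\varrho$.

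Put $c_0=\frac12\operatorname{sgn}x$ for $RC_n$ and $c_0=1$ for $SC_n$. With $w\equiv1$, we have shown that
\begin{equation}\label{eq:red}
\begin{aligned}
\mathcal C_n(t)&=c_0\eps^{-1/2}\{\xi(t_\eps,f)-\xi(a,f)\}+o_\P(1)\\
&=2c_0\eps^{-1/2}\,\Theta(f^{t_\eps}-f^a)+o_\P(1).
\end{aligned}
\end{equation}
This holds for every fixed $q\ge960$. By \eqref{eq:equi}, $\mathcal C_n$ is asymptotically equicontinuous.

\smallskip
\noindent\textbf{Step 3.} We compute the limiting variance. As $n\to\infty$, locally uniformly in $z,d,d'\in\R^2$,
\begin{multline*}
\eps^{-1}\int\{f(z+\eps d+y)-f(z+\eps d'+y)\}^2\gamma_{qv}(y)\,dy\\
\longrightarrow\int_{\Lambda(\zeta)=x_0}|(d-d')\cdot\nabla\Lambda(\zeta)|\,\gamma_{v_0}(\zeta-z)\,|d\zeta| .
\end{multline*}
To check this, first replace $f$ by $\one\{\Lambda\le x_0\}$. By \eqref{eq:strip}, the error is $O(1/(n\eps))$. The integrand then becomes the indicator of the region between two translates of the line or circle $\{\Lambda=x_0\}$. At a point $\zeta$ of the curve, this region has normal width $\eps|(d-d')\cdot\nabla\Lambda(\zeta)|+o(\eps)$. By \eqref{eq:lip}, the left side is always at most $C|d-d'|$.

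Take $z=A_k(a)$, $d=D_k(t)$ and $d'=D_k(t')$, and average over $k$. Step 1 gives pairwise asymptotic independence and uniform integrability. So the weak law of large numbers follows by truncation and Chebyshev's inequality. Since $|K_+|\sim n/2$ and $\E|W_{t,1}|=\sqrt{t/\pi}$, we get
\begin{equation}\label{eq:var}
\frac{4c_0^2}{n\eps}\sum_{k\in K_+}\gamma_{qv}\big((f_k^{t_\eps}-f_k^{t'_\eps})^2\big)\ \longrightarrow\ 2c_0^2\sqrt{|t-t'|/\pi}\int_{\Lambda=x_0}\gamma_a(\zeta)\,|d\zeta|
\end{equation}
in probability. The last integral is $2\varrho_a(x)$ for $RC_n$ and $\sqrt2\varrho_a(x)$ for $SC_n$. In both cases the limit is $\E|\mathcal C(t)-\mathcal C(t')|^2$.

\smallskip
\noindent\textbf{Step 4.} We identify the finite dimensional limits by moments. Fix finitely many times $t_i\in[0,1]$ and real numbers $\alpha_i$. Put
\[
g=2c_0\sum_i\alpha_i\big(f^{(t_i)_\eps}-f^a\big),\qquad V_n=\frac1{n\eps}\sum_k\gamma_{qv}(g_k^2).
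\]
By \eqref{eq:var} and polarisation, $V_n\to V:=\Var\sum_i\alpha_i\mathcal C(t_i)$ in probability.

Let $b_k=\eps\max_i|D_k(t_i)|$. Then $\sum_kb_k=O_\P(n\eps)$ and $\sum_kb_k^2=O_\P(n\eps^2)$. By \eqref{eq:lip},
\begin{equation}\label{eq:bk}
\sup_z\int|g_k(z+y)|\,h(y)\,dy\le Cb_k,\quad\text{and hence}\quad|\Pi[g_k(Y_k)]-g_k(Y_k)|\le Cb_k .
\end{equation}

Fix $m$, choose $q>\max(8m,960)$, and expand the $m$th moment of $\eps^{-1/2}\Theta(g)$ conditionally on $A$. By Lemma \ref{lem:moment}(i), the terms in which some index occurs once contribute $O(n^{m-q/8})=o(1)$. By Lemma \ref{lem:moment}(ii), the terms with $r<m/2$ distinct indices contribute $O_\P((n\eps)^{r-m/2})=o_\P(1)$. So only pairings remain, and $m=2r$.

For distinct $k_1,\dots,k_r$, equations \eqref{eq:bk} and \eqref{eq:prod} and Lemma \ref{lem:llt} give
\[
\E\Big[\prod_{l=1}^r\Pi[g_{k_l}(Y_{k_l})]^2\,\Big|\,A\Big]=\prod_{l=1}^r\gamma_{qv}(g_{k_l}^2)+O\Big(\Big(n^{-1/8}+\sum_lb_{k_l}\Big)\prod_lb_{k_l}\Big).
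\]
After summation and division by $(n\eps)^r$, the error is $O_\P(n^{-1/8}+\eps)$. Dropping the condition that the indices are distinct costs $O_\P(1/n)$. Thus the conditional $m$th moment is $(m-1)!!\,V_n^{m/2}+o_\P(1)$ for even $m$, and $o_\P(1)$ for odd $m$.

For a given $m$, there are therefore events determined by $A$, with probability tending to one, on which the first $m$ moments of $\eps^{-1/2}\Theta(g)$ converge to those of $N(0,V)$. By \eqref{eq:red} and uniform integrability, every subsequential limit of $\sum_i\alpha_i\mathcal C_n(t_i)$ has the first $m-2$ moments of $N(0,V)$. The process $\mathcal C_n$ does not depend on $q$, so $m$ is arbitrary and the limit is $N(0,V)$. The Cram\'er--Wold device and Step 2 prove the convergence of $\mathcal C_n$.

Finally, suppose $\kappa<\infty$. By Doob's inequality, the right side of \eqref{eq:det} with $\phi=I_x$ changes by $O_\P(\eps)=o_\P(\sqrt\eps)$ during the window. So $m_{n,t}$ may be replaced by $\mu_t$. \qed

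\end{document}
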